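\documentclass[10pt,twoside]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\vol}{\operatorname{vol}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\II}{\mathcal{I}}

\begin{document}

\title{On Generalized Gauss-Seidel and SOR Splittings\\ That Beat the Square-Root Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
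Stationary methods are studied that never increase the energy norm of the error and whose splitting matrix has, in some ordering, at most $m$ nonzero superdiagonals. For symmetric $H$-matrices with positive diagonal and scaled condition number $\kappa$, the best triangular splitting ($m=0$) needs order $\sqrt\kappa$ sweeps, in the worst case, to halve the error. It is proved that one superdiagonal reduces this to $O(\kappa^{d/(2d+1)}\log^3\kappa)$, for arbitrary entries, whenever the graph of the matrix has polynomial growth of degree $d$. On the grid $\mathbb{Z}^d$, $d\ge2$, this worst-case exponent is optimal for every fixed $m\geq1$. A family of graphs admits an exponent below $1/2$ for all such matrices, with fixed $m$, if and only if it has polynomial growth. On every graph with $n$ vertices, $O(n\log^8 n)$ sweeps suffice with $m=1$, independently of $\kappa$, and this is sharp up to the logarithmic factor.
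\end{abstract}

\section{Introduction}

Overrelaxation owes its place among the classical iterative methods to a square root: for the matrices of Young's theory, it needs about the square root of the number of sweeps that Gauss-Seidel needs. Most later generalizations of the method aim to improve on this gain.

Let
\begin{equation}\label{system}
Ax=b
\end{equation}
be a linear system with $A\in\mathbb{R}^{n,n}$ symmetric positive definite. A splitting $A=M-N$ gives the iteration
\begin{equation}\label{iteration}
x^{(t+1)}=x^{(t)}+M^{-1}\bigl(b-Ax^{(t)}\bigr),\qquad H=I-M^{-1}A,
\end{equation}
one step of which is called a sweep. Write $A=T_m-E_m-F_m$, where $T_m$ keeps the entries with $|i-j|\le m$, and $-E_m$, $-F_m$ keep those below and above this band. The generalized Jacobi (GJ) and generalized Gauss-Seidel (GGS) methods of Salkuyeh~\cite{Sal07}, and the generalized SOR (GSOR) method of Saha and Chakrabarty~\cite{SahC18}, correspond to
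\begin{equation}\label{methods}
M=T_m,\qquad M=T_m-E_m,\qquad M=\omega^{-1}T_m-E_m .
\end{equation}
In~\cite{SahC18} these methods are shown to converge for $H$-matrices (GSOR for $0<\omega\le1$). In experiments there on five-point equations, GSOR with $m=1$ takes about half as many sweeps as SOR with the same $\omega$. This raises the question of whether a band of fixed width can improve the \emph{order} of the number of sweeps, and for which matrices.

Let $D=\diag(A)$ and $\kappa=1/\lambda_{\min}(D^{-1}A)$. For consistently ordered matrices, optimal SOR has convergence factor $1-\Theta(\kappa^{-1/2})$, by Young~\cite{You54}. Kahan extended this order to symmetric $M$-matrices (see~\cite[Section~4.4]{Var00}), and Varga~\cite{Var59} showed that reordering such a matrix does not improve on Young's factor. Multi-line SOR is faster~\cite{Par61}, but it gains an order only by solving exactly with ever wider bands. For general positive definite matrices, the bounds of~\cite{Osw94,OswZ17} grow at least linearly in the condition number. The square root is also viewed as a barrier for local updates in lattice field theory; see the discussion in~\cite{HorK98}.

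In this paper we answer the question in the worst-case sense, for symmetric $H$-matrices with positive diagonal. We allow any ordering and any matrix $M$ that, like those in~\eqref{methods}, vanishes above its $m$-th superdiagonal, provided that a sweep never increases the energy norm of the error. Let $\tau_m(A)$ be the least number of sweeps in which such a method halves this norm. The results are as follows.
\begin{itemize}
\item[(a)] If balls of radius $R$ in the graph of $A$ have $O(R^d)$ vertices, then
\[
\tau_1(A)=O\bigl(\kappa^{d/(2d+1)}\log^3(2\kappa)\bigr),
\]
whatever the entries of $A$ (Theorem~\ref{thm:upper}).
\item[(b)] Over the matrices whose graph lies in $\mathbb{Z}^d$, $d\ge2$, the worst-case exponent of $\tau_m$ is exactly $d/(2d+1)$ for every fixed $m\ge1$, and exactly $1/2$ for $m=0$ (Theorem~\ref{thm:sharp}).
\item[(c)] A family of graphs admits a worst-case exponent below $1/2$, for some fixed $m$, if and only if it has polynomial growth. For bounded degree and diagonally dominant matrices with off-diagonal entries $0,\pm1$, the criterion is instead the existence of small separators (Theorem~\ref{thm:char}).
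\item[(d)] On any graph, $\tau_1(A)=O(n\log^8(2n))$, independently of $\kappa$. This is sharp up to the logarithm, and no bound in terms of $n$ alone holds for $m=0$ (Theorem~\ref{thm:free} and Example~\ref{ex:small}).
\end{itemize}
Thus the first superdiagonal changes the exponent, and on grids no fixed number of further ones changes it again. The splittings that attain the upper bounds are sparse, but their entries differ from those in~\eqref{methods}.

The use of sparsifiers and low-stretch trees to approximate a diagonally dominant matrix comes from support preconditioning~\cite{BomH03,SpiT14}. That theory gives nearly linear time solvers by multilevel recursion, and we claim no improvement over them. Our subject is what a single stationary sweep can do. The new ingredients are a sparse Hessenberg approximation of a Laplacian whose numerical range lies in a sector (Lemma~\ref{lem:inner}), a way of combining it with overrelaxation in which the two costs add rather than multiply, and the matching lower bounds.

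Section~2 defines the class of splittings and proves the bound in~(d). Section~3 introduces the generalized SOR method and proves~(a). Section~4 contains the lower bounds and the characterizations. Section~5 illustrates the results on a diffusion equation.

\section{Generalized Gauss-Seidel Splittings}

In this section we fix the classes of matrices and splittings, and construct a splitting with $m=1$ whose rate has a bound independent of the entries. Logarithms are to base $2$. The letters $c$ and $C$ denote positive constants, absolute unless stated otherwise. We write $X\preceq Y$ if $Y-X$ is positive semidefinite, $\|x\|_A^2=x^*Ax$, and $\one_S$ for the indicator vector of a set $S$.

\begin{definition}
$\HH$ is the class of real symmetric matrices with positive diagonal whose comparison matrix is a nonsingular $M$-matrix. The \emph{graph} of $A\in\HH$ has an edge $e=uv$ of weight $w_e=|a_{uv}|$ whenever $u\ne v$ and $a_{uv}\neq0$. We put
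\[
\kappa(A)=1/\lambda_{\min}(D^{-1}A),\qquad \vol(S)=\sum_{v\in S}a_{vv},\qquad w(S,S')=\sum_{u\in S,\,v\in S'}|a_{uv}|
\]
for disjoint sets $S,S'$ of vertices.
\end{definition}

The class $\HH$ contains the symmetric nonsingular $M$-matrices, and the symmetric strictly diagonally dominant (SDD) matrices with positive diagonal. Its members are positive definite, and the spectral condition number of $D^{-1/2}AD^{-1/2}$ lies between $\kappa(A)$ and $2\kappa(A)$.

\begin{definition}
An \emph{$m$-splitting} of $A$ is an ordering of the unknowns together with a real matrix $M$ such that
\[
M_{ij}=0\ \text{ for } j>i+m\ \text{ in that ordering},\qquad P:=M+M^T-A\succeq0 .
\]
Its \emph{halving time} $\tau(M)$ is the least $t$ with $\|H^t\|_A\le1/2$. The minimum of $\tau(M)$ over all $m$-splittings is denoted by $\tau_m(A)$.
\end{definition}

Such an $M$ is nonsingular, and the classical identity
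\begin{equation}\label{energy}
\|Hx\|_A^2=\|x\|_A^2-\|(I-H)x\|_P^2
\end{equation}
shows that $P\succeq0$ is equivalent to $\|H\|_A\le1$. For $A\in\HH$, the GJ, GGS and GSOR methods with $0<\omega<2$ are $m$-splittings. Indeed, $P$ equals $2T_m-A$, $T_m$ and $(2/\omega-1)T_m$, respectively, and these matrices belong to $\HH$.

Every $A\in\HH$ becomes SDD under a congruence $XAX$ with $X$ positive diagonal~\cite{BerP94}. This changes neither the edges of the graph, nor $\kappa(A)$, nor $\tau_m(A)$. For an SDD matrix we write $A=L+G$, where $G$ is positive diagonal and
\begin{equation}\label{laplacian}
x^*Lx=\sum_{e=uv}w_e|x_u-\sigma_ex_v|^2,\qquad \sigma_e=-\operatorname{sign}a_{uv}.
\end{equation}
A matrix of the form~\eqref{laplacian}, with $w_e>0$ and $\sigma_e=\pm1$, is called a \emph{signed Laplacian}. We shall use two known theorems.

\begin{theorem}[\cite{BSS12}]\label{thm:BSS}
For any $y_1,\dots,y_k\in\mathbb{R}^r$ there are $s_i\ge0$, at most $4r$ of them nonzero, with $\frac19\sum y_iy_i^T\preceq\sum s_iy_iy_i^T\preceq\sum y_iy_i^T$.
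\end{theorem}

\begin{theorem}[\cite{AbrN19}]\label{thm:AN}
A connected graph with $r$ vertices, $k$ edges and positive edge lengths $l_e$ has a spanning tree $\TT$ with $\sum_{e=uv}\dist_\TT(u,v)/l_e\le Ck\log^2(2r)$.
\end{theorem}

The next lemma reduces the estimation of $\tau(M)$ to one inequality between quadratic forms. The passage from the resolvent to the powers of $H$ is a discrete form of a known argument for semigroups; see~\cite{Wei21}.

\begin{lemma}\label{lem:conv}
Suppose that $P\succeq0$ and
\begin{equation}\label{Kcond}
|x^*Mx|^2\le K\,(x^*Ax)(x^*Px)\qquad\text{for all }x\in\mathbb{C}^n .
\end{equation}
Then $\rho(H)^2\le1-1/K$ and $\tau(M)\le127K$.
\end{lemma}

\begin{proof}
Put $a=x^*Ax$ and $p=x^*Px$. Since $\re x^*Mx=(a+p)/2$, we have $(a+p)^2\le4Kap$. Hence $K\ge1$, $p\le4Ka$ and $|x^*Mx|\le2Ka$. A norm is at most twice the numerical radius, so $|x^*My|\le4K\|x\|_A\|y\|_A$. If $Hx=\lambda x$ and $x\ne0$, then $(1-\lambda)x^*Mx=a$. Therefore $|\lambda|^2=1-ap/|x^*Mx|^2\le1-1/K$.

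Let $|z|=1$ and $f=(zI-H)x$, with $\|f\|_A=1$. Put $\xi=\|x\|_A$ and $y=(I-H)x=(1-z)x+f$. By~\eqref{energy}, $\|y\|_P^2=\xi^2-\|zx-f\|_A^2\le2\xi$, so that
\[
|1-z|\,\|x\|_P\le\|y\|_P+\|f\|_P\le\sqrt{2\xi}+2\sqrt K .
\]
As $Ax=My$, it follows that
\[
\xi^2=(1-z)x^*Mx+x^*Mf\le\sqrt K\,\xi\bigl(\sqrt{2\xi}+2\sqrt K\bigr)+4K\xi .
\]
Thus $\xi\le\sqrt{2K\xi}+6K\le\xi/2+7K$, that is, $\|(zI-H)^{-1}\|_A\le14K$.

Now fix $t\ge2$ and a vector $x$. Let $v_k=\sin(\pi k/t)H^kx$ for $0\le k\le t$, and $v_k=0$ otherwise. Parseval's identity, the resolvent bound and $\|H\|_A\le1$ give
\[
\frac t2\|H^tx\|_A^2\le\sum_k\|v_k\|_A^2\le(14K)^2\sum_k\|v_{k+1}-Hv_k\|_A^2\le(14K)^2\,\frac{\pi^2}{t}\,\|x\|_A^2 .
\]
Hence $\|H^t\|_A\le63K/t$, which proves the lemma.
\end{proof}

We now come to the main construction. A triangular matrix with zero row and column sums has no path along which to return what it moves forward. One superdiagonal provides such a path.

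\begin{lemma}\label{lem:inner}
Let $L$ be a signed Laplacian of order $r$. There are an ordering and a real matrix $M_L$ such that, for all $x\in\mathbb{C}^r$,
\begin{equation}\label{sector}
x^*Lx\le\re x^*M_Lx\le Cr\log^6(2r)\,x^*Lx,\qquad |\im x^*M_Lx|\le\log(2r)\,\re x^*M_Lx .
\end{equation}
The matrix $M_L$ is tridiagonal, except for at most $2r$ entries below the diagonal, whose distances from the diagonal sum to at most $r\log(4r)$.
\end{lemma}

\begin{proof}
\emph{Step 1: a spanning tree.} By Theorem~\ref{thm:BSS}, at the price of a factor $9$ we may assume that there are at most $4r$ edges. We treat the connected components separately and number them one after another, taking $M_L=0$ on an isolated vertex. So let the graph be connected, with $\nu$ vertices, $2\le\nu\le r$, and put $q=\lceil\log r\rceil$.

Give each edge the length $l_e=1/w_e$, and let $\TT$ be the tree of Theorem~\ref{thm:AN}, with any root. Write $\pi(u,v)$ for the tree path from $u$ to $v$. For an edge $t$ of $\TT$, let $f_t$ be the total weight of the edges $uv$ with $t\in\pi(u,v)$. Then
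\begin{equation}\label{stretch}
\sum_{t\in\TT}f_tl_t=\sum_{e=uv}w_e\dist_\TT(u,v)\le Crq^2 .
\end{equation}
After changing the signs of some coordinates, $\sigma_t=1$ on $\TT$. For $t=uv\in\TT$ put $\mathcal{E}_t=w_t|x_u-x_v|^2$, so that $\sum_t\mathcal{E}_t\le x^*Lx$.

\emph{Step 2: nested clusters.} We use randomly shifted partitions, in the spirit of~\cite{Bar96}. Fix $j\in\mathbb{Z}$. Let $z(v)$ be the distance from the root to $v$ when the edges with $l_t<2^j/r$ are given length zero. Take $s$ uniformly in $[0,2^j)$. Let $Y_j$ be the set of tree edges $uv$, with $u$ the parent of $v$, for which $(z(u),z(v)]$ meets $s+2^j\mathbb{Z}$. The probability that $t\in Y_j$ is $\min(1,l_t/2^j)$ if $2^j\le rl_t$, and zero otherwise. Fix $s$ so that $\sum_{t\in Y_j}f_t$ is at most its expectation. Summing over $j$ gives
\begin{equation}\label{loads}
\sum_j2^j\sum_{t\in Y_j}f_t\le\sum_tf_t\sum_{j:\,2^j\le rl_t}\min(2^j,l_t)\le(q+2)\sum_tf_tl_t .
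\end{equation}
The set $Y_j$ contains every edge with $l_t\ge2^j$. In a component of $\TT\setminus Y_j$, each vertex is within modified distance $2^j$ of the top vertex (the one nearest the root). Its true distance from the top is thus at most $2^{j+1}$, and the component has diameter at most $2^{j+2}$.

Call the components of $\TT\setminus\bigcup_{i\ge j}Y_i$ the \emph{$j$-clusters}. They are nested subtrees. They are single vertices for small $j$, and the whole tree for large $j$. For $u\ne v$, let $j(u,v)$ be the least $j$ for which $u$ and $v$ lie in one $j$-cluster. If $j=j(u,v)$, then $\pi(u,v)$ has length at most $2^{j+2}$, all its edges satisfy $l_t<2^j$, and one of them lies in $Y_{j-1}$. The last fact, with \eqref{stretch} and~\eqref{loads}, yields
\begin{equation}\label{levels}
\sum_{e=uv}w_e2^{j(u,v)}\le Crq^3 .
\end{equation}

\emph{Step 3: the ordering and a quadratic form.} Fix a depth-first preorder of $\TT$. Inside each $j$-cluster, arrange the $(j-1)$-clusters according to the preorder of their top vertices. This numbers the vertices $1,\dots,\nu$, and every cluster becomes an interval. In particular,
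\begin{equation}\label{monotone}
j(u',v')\le j(u,v)\qquad\text{if }u\le u'<v'\le v .
\end{equation}

Start from $[1,\nu]$, and repeatedly split each interval $[u,v]$ with $v-u\ge2$ into $[u,k]$ and $[k,v]$, where $k=\lfloor(u+v)/2\rfloor$. The resulting family $\II$ has fewer than $2r$ members, in at most $q+1$ generations. Members of one generation have disjoint interiors. For $J=[u,v]\in\II$ put $\delta_J=x_v-x_u$ and $\gamma_J=2^{-j(u,v)}$, and define
\[
Q(x)=\sum_{J\in\II}\gamma_J|\delta_J|^2 .
\]
Any interval $[u,v]$ is a concatenation of at most $2(q+1)$ members of $\II$. By~\eqref{monotone} and the Cauchy-Schwarz inequality, $|x_u-x_v|^2\le2(q+1)2^{j(u,v)}Q(x)$. Let $L^+$ be obtained from $L$ by replacing all signs $\sigma_e$ by $1$. Then \eqref{levels} gives, for an absolute constant $C_1$,
\begin{equation}\label{Qlower}
x^*L^+x\le C_1rq^4\,Q(x).
\end{equation}

\emph{Step 4: an upper bound for $Q$.} We claim that
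\begin{equation}\label{Qupper}
Q(x)\le20(q+1)(q+2)\,x^*Lx .
\end{equation}
Put $\theta_{t,j}=\min(1,rl_t/2^j)$, so that $l_t/\theta_{t,j}\le l_t+2^j/r$. For $J=[u,v]$ with $j(u,v)=j$, the Cauchy-Schwarz inequality along $\pi(u,v)$ gives
\[
\gamma_J|\delta_J|^2\le2^{-j}\Bigl(\sum_{t\in\pi(u,v)}\frac{l_t}{\theta_{t,j}}\Bigr)\sum_{t\in\pi(u,v)}\theta_{t,j}\mathcal{E}_t\le5\sum_{t\in\pi(u,v)}\theta_{t,j}\mathcal{E}_t .
\]
An edge $t$ occurs here only if $2^j>l_t$, and the sum of $\theta_{t,j}$ over these $j$ is at most $q+2$. So it suffices to show that, for given $t$ and $j$, at most four intervals $[u,v]$ of one generation satisfy $j(u,v)=j$ and $t\in\pi(u,v)$.

The endpoints $u,v$ of such an interval lie in the $j$-cluster containing $t$, and in different $(j-1)$-clusters. Exactly one of them lies in the set $Z$ of vertices below $t$. At most one $(j-1)$-cluster contains the edge $t$; call it $Z_0$, with $Z_0=\emptyset$ if there is none. Every other $(j-1)$-cluster lies inside or outside $Z$, according as its top vertex does. The set $Z$ is an interval in the preorder. Hence, within the $j$-cluster, the $(j-1)$-clusters with top vertex in $Z$ form an interval $Z_1$ of our ordering. It follows that exactly one of $u,v$ lies in $Z_0$, or exactly one lies in $Z_1$. Thus $[u,v]$ covers one of the at most four gaps $[k,k+1]$ that border $Z_0$ or $Z_1$. Each gap is covered by at most one interval of a generation. This proves~\eqref{Qupper}.

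\emph{Step 5: the matrix.} For $J=[u,v]$ define a real matrix $M_J$ by
\[
x^*M_Jx=\sum_{k=u}^{v-1}\overline{(x_{k+1}-x_k)}\,(x_{k+1}+x_k-2x_u).
\]
The terms containing $-2x_u$ add up to $-2\overline{(x_v-x_u)}\,x_u$. So $M_J$ is tridiagonal, except possibly for its $(v,u)$ entry. The real part of the $k$-th term is $|x_{k+1}-x_u|^2-|x_k-x_u|^2$, and hence $\re x^*M_Jx=|\delta_J|^2$. If $v=u+1$, then $x^*M_Jx$ is real. If $J$ splits into $J'=[u,k]$ and $J''=[k,v]$, then
\[
x^*M_Jx=x^*M_{J'}x+x^*M_{J''}x+2\,\overline{\delta_{J''}}\,\delta_{J'} .
\]
By induction, $|\im x^*M_Jx|\le\sum|\delta_{J'}|^2$, the sum being over all proper descendants $J'$ of $J$ in $\II$. For these, $\gamma_J\le\gamma_{J'}$ by~\eqref{monotone}, and every interval has at most $q$ proper ancestors. Therefore $M_0=\sum_{J\in\II}\gamma_JM_J$ satisfies
\begin{equation}\label{M0}
\re x^*M_0x=Q(x),\qquad|\im x^*M_0x|\le q\,Q(x).
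\end{equation}

It remains to account for the signs. For each edge $e$ with $\sigma_e=-1$ choose an endpoint $u$, and let $\Phi$ be the diagonal matrix with $x^*\Phi x=\sum8w_e|x_u|^2$, summed over these edges. The inequalities
\[
|x_u+x_v|^2\le8|x_u|^2+2|x_u-x_v|^2,\qquad 8|x_u|^2\le4|x_u+x_v|^2+4|x_u-x_v|^2
\]
give $L\preceq2L^++\Phi$ and $\Phi\preceq4L+4L^+$. By \eqref{Qlower}, \eqref{Qupper} and~\eqref{M0}, the matrix $M_L=2C_1rq^4M_0+\Phi$ satisfies~\eqref{sector}. Finally, the lengths of the members of $\II$ sum to at most $(q+1)\nu$.
\end{proof}

\begin{theorem}\label{thm:free}
If $A\in\HH$ has order $n$, then $\tau_1(A)\le Cn\log^8(2n)$. The bound is attained by a $1$-splitting whose matrix has at most $5n$ nonzero entries.
\end{theorem}

\begin{proof}
We may assume that $A=L+G$ is SDD. Take $M=M_L+G$, and put $a=x^*Ax$ and $y=\re x^*Mx$. By Lemma~\ref{lem:inner}, $a\le y\le Cn\log^6(2n)\,a$. Hence $x^*Px=2y-a\ge y$, and
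\[
|x^*Mx|^2\le\bigl(1+\log^2(2n)\bigr)y^2\le Cn\log^8(2n)\,a\;x^*Px .
\]
Now apply Lemma~\ref{lem:conv}.
\end{proof}

\section{Generalized SOR Method}

We next use Lemma~\ref{lem:inner} inside small blocks, and overrelaxation between the blocks. The blocks come from the following property.

\begin{definition}
Let $0<\varepsilon\le1$ and let $r\ge1$ be an integer. An SDD matrix $A\in\HH$ is \emph{$(\varepsilon,r)$-divisible} if every nonempty set $U$ of vertices contains a nonempty set $\Omega$ with
\begin{equation}\label{folner}
|\Omega|\le r,\qquad w(\Omega,U\setminus\Omega)\le\varepsilon\vol(\Omega).
\end{equation}
\end{definition}

For such a matrix, start with $U$ equal to the whole vertex set. Choose a nonempty $\Omega_1$ that satisfies~\eqref{folner} and is minimal under inclusion. Remove it from $U$, and repeat. This gives an ordered partition $\Omega_1,\dots,\Omega_k$. Let $L_i$ be the part of the signed Laplacian~\eqref{laplacian} formed by the edges inside $\Omega_i$. Number the blocks consecutively, each in the ordering given by Lemma~\ref{lem:inner}.

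Edges between different blocks are called \emph{cut edges}. Let $-E$ be the strictly block lower triangular part of $A$. Let $D_{\rm c}$ and $B$ be the diagonal matrices whose $u$-th entries are, respectively, the total weight of the cut edges at $u$ and the total weight $b_u$ of the edges from $u$ to later blocks.

\begin{definition}
The \emph{generalized SOR method} for this partition is the iteration~\eqref{iteration} with
\begin{equation}\label{GSOR}
M=\diag(M_{L_1},\dots,M_{L_k})+G+D_{\rm c}+\Lambda^{-1/2}B-2E,\qquad\Lambda=2\varepsilon\kappa(A)+\frac1{2\varepsilon}.
\end{equation}
\end{definition}

The matrix $M$ vanishes above its first superdiagonal, and it is lower triangular if $r=1$. The factor $2$ overrelaxes the coupling between the blocks, and $\Lambda^{-1/2}B$ supplies the damping.

\begin{theorem}\label{thm:GSOR}
If $A$ is $(\varepsilon,r)$-divisible, then \eqref{GSOR} is a $1$-splitting, and
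\[
\max\Bigl\{\tau(M),\ \frac1{1-\rho(H)}\Bigr\}\le C\Bigl(r\log^8(2r)+\sqrt{\varepsilon\kappa(A)}+\varepsilon^{-1/2}\Bigr).
\]
\end{theorem}

\begin{proof}
Put $a=x^*Ax$ and $\beta=x^*Bx$. We first show that
\begin{equation}\label{trace}
\beta\le\Lambda a .
\end{equation}
Let $\Omega$ be a block, and $U$ the set from which it was chosen. Write $b(S)=\sum_{u\in S}b_u$. If $S$ and $S'=\Omega\setminus S$ are both nonempty, then the minimality of $\Omega$ gives
\[
b(S')+w(S,S')=w(S',U\setminus S')>\varepsilon\vol(S').
\]
Subtract this from $b(\Omega)\le\varepsilon\vol(\Omega)$. We obtain
\[
b(S)\le\varepsilon\vol(S)+w(S,\Omega\setminus S),
\]
which also holds for $S=\emptyset$ and $S=\Omega$. Apply this to $S=\{u\in\Omega:|x_u|^2>s\}$, integrate over $s>0$, and sum over the blocks. The result is
\[
\beta\le\varepsilon\,x^*Dx+\sum_{e=uv}w_e\bigl||x_u|^2-|x_v|^2\bigr| .
\]
Since $\bigl||x_u|-|x_v|\bigr|\le|x_u-\sigma_ex_v|$, the last sum is at most $\sqrt{2a\,x^*Dx}\le\varepsilon\,x^*Dx+a/(2\varepsilon)$. Now $x^*Dx\le\kappa(A)a$ gives~\eqref{trace}.

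A cut edge $e=uv$, with $u$ in the earlier block, contributes $w_e(|x_u|^2+|x_v|^2-2\sigma_e\overline{x_v}x_u)$ to $x^*(D_{\rm c}-2E)x$. The real part of this term is $w_e|x_u-\sigma_ex_v|^2$. Its imaginary part has modulus at most $2w_e|x_u||x_u-\sigma_ex_v|$.

Put $y=\re x^*Mx$, and let $K_1=Cr\log^6(2r)\ge1$ be the constant in~\eqref{sector}. By Lemma~\ref{lem:inner} and~\eqref{trace},
\[
a+\Lambda^{-1/2}\beta\le y\le\bigl(K_1+\sqrt\Lambda\bigr)a .
\]
In particular $x^*Px=2y-a\ge y\geq 0$, and $\beta\le\sqrt\Lambda\,y$. Let $y_0$ be the part of $y$ that comes from the matrices $M_{L_i}$, so that $y_0\le y$ and $y_0\le K_1a$. By Lemma~\ref{lem:inner} and the Cauchy-Schwarz inequality,
\[
|\im x^*Mx|\le\log(2r)\,y_0+2\sqrt{a\beta}.
\]
Therefore
\[
|x^*Mx|^2\le y^2+2\log^2(2r)\,y_0^2+8a\beta\le\Bigl(\bigl(1+2\log^2(2r)\bigr)K_1+9\sqrt\Lambda\Bigr)\,a\;x^*Px .
\]
The theorem follows from Lemma~\ref{lem:conv}.
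\end{proof}

\begin{remark}\label{rem:cost}
The matrix~\eqref{GSOR} is block lower triangular. Its diagonal blocks have positive definite symmetric part, so they have $LU$ factorizations without pivoting. The upper factors are bidiagonal, and the lower factors fill in only between a nonzero entry and the diagonal. By Lemma~\ref{lem:inner}, a sweep thus costs $O(\operatorname{nnz}(A)+n\log(2r))$ operations. We do not study the cost of constructing $M$.
\end{remark}

\begin{remark}\label{rem:m0}
Every SDD matrix in $\HH$ is $(1,1)$-divisible. Hence $\tau_0(A)\le C\sqrt{\kappa(A)}$ for all $A\in\HH$, which is the order found by Young and Kahan.
\end{remark}

We now verify divisibility for two classes of graphs.

\begin{definition}
Let $d\ge1$ be real. A family $\GG$ of graphs has \emph{growth degree $d$} if, for some $C_0$, every ball of radius $R$ in a member of $\GG$ has at most $C_0(1+R)^d$ vertices. Here distances count edges. It has \emph{polynomial growth} if this holds for some $d$.

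The family has \emph{$d$-separators} if, for some $C_0$, every subgraph with $\nu\ge2$ vertices of a member can be divided into two parts, of at most $2\nu/3$ vertices each, by deleting at most $C_0\nu^{1-1/d}$ edges.

A matrix is \emph{supported on $\GG$} if its graph is isomorphic to a subgraph of a member of $\GG$.
\end{definition}

The grid $\mathbb{Z}^d$ has growth degree $d$. Planar graphs of bounded degree have $2$-separators, by~\cite{LipT79}.

\begin{theorem}\label{thm:upper}
Let $A\in\HH$ be supported on $\GG$, and put $\kappa=\kappa(A)$. Suppose that one of the following holds:
\begin{itemize}
\item[(i)] $\GG$ has growth degree $d$;
\item[(ii)] $\GG$ has $d$-separators, $A$ is SDD, and all edge weights lie in $[1,\gamma]$.
\end{itemize}
Then
\[
\tau_1(A)\le C\kappa^{d/(2d+1)}\log^3(2\kappa),
\]
where $C$ depends only on $d$ and $C_0$, and in case (ii) on $\gamma$.
\end{theorem}

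\begin{proof}
Constants in this proof may depend on $d$, $C_0$ and $\gamma$. In case (i) we first scale $A$ to be SDD. We claim that, for every $0<\varepsilon\le1$, the matrix $A$ is $(\varepsilon,r)$-divisible with $r\le C\varepsilon^{-d}\log^d(2/\varepsilon)$. Let a nonempty set $U$ be given.

(i) We use ball growing, as in~\cite{Awe85}. Choose $v\in U$ with $a_{vv}$ largest, and let $U_R$ be the ball of radius $R$ about $v$ in the subgraph induced on $U$. By diagonal dominance, $w(U_R,U\setminus U_R)\le\vol(U_{R+1})-\vol(U_R)$. If the second inequality in~\eqref{folner} fails for each of $U_0,\dots,U_{R-1}$, then
\[
(1+\varepsilon)^Ra_{vv}\le\vol(U_R)\le C_0(1+R)^da_{vv}.
\]
This is impossible for $R=\lceil C\varepsilon^{-1}\log(2/\varepsilon)\rceil$ with $C$ large. One of these balls therefore serves as $\Omega$.

(ii) An isolated vertex serves as $\Omega$, so we may assume that $a_{vv}\ge1$ on $U$. Divide $U$ recursively until all parts have at most $r$ vertices. When a part with $\nu$ vertices is divided, charge $C_0\nu^{-1/d}$ to each of its vertices. The sizes decrease geometrically, so at most $C|U|r^{-1/d}$ edges are deleted in all. For $r=\lceil C\varepsilon^{-d}\rceil$ with $C$ large, the sum of $w(\Omega,U\setminus\Omega)$ over the final parts is at most $\varepsilon|U|\le\varepsilon\vol(U)$. Hence one of the parts satisfies~\eqref{folner}.

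Theorem~\ref{thm:GSOR} now gives
\[
\tau_1(A)\le C\bigl(\varepsilon^{-d}\log^{d+8}(2/\varepsilon)+\sqrt{\varepsilon\kappa}\bigr).
\]
Take $\varepsilon=\bigl(\kappa^{-1}\log^{2d+16}(2\kappa)\bigr)^{1/(2d+1)}$. If this exceeds $1$, then $\kappa$ is bounded and we take $\varepsilon=1$ instead. Both terms are then at most $C\kappa^{d/(2d+1)}(\log(2\kappa))^{(d+8)/(2d+1)}$, and $(d+8)/(2d+1)\le3$.
\end{proof}

\section{Optimality of the Bounds}

The lower bounds in this section hold for all $m$-splittings, dense or sparse, in all orderings. They rest on one inequality, which says that the coupling across a cut must be balanced either by the row sums of $A$ or through the band.

\begin{lemma}\label{lem:cut}
Let $A\in\HH$ be an $M$-matrix, and let $M$ be an $m$-splitting. For $1\le k<n$, let $S$ be the set of the first $k$ unknowns, and let the \emph{window} $W$ be the set of those in positions $k-m+1,\dots,k+m$. Then
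\begin{equation}\label{cut}
\tau(M)\ge\frac18\min\Bigl\{\frac{\|\one_S\|_A}{\|\one\|_A},\ \frac{\|\one_S\|_A^2}{\vol(W)}\Bigr\},
\end{equation}
where the second term is omitted if $m=0$.
\end{lemma}

\begin{proof}
We may assume that $\tau=\tau(M)$ is finite. Since $\|H\|_A\le1$,
\[
\|A^{-1}M\|_A=\|(I-H)^{-1}\|_A\le\sum_{t\ge0}\|H^t\|_A\le2\tau .
\]
So $|x^TMy|\le2\tau\|x\|_A\|y\|_A$ for all real $x,y$. Put $W_-=W\cap S$ and $W_+=W\setminus S$. The zero pattern of $M$ gives $\one_S^TM(\one-\one_S)=\one_{W_-}^TM\one_{W_+}$. Also $\|\one_{W_\pm}\|_A^2\le\vol(W)$, because the off-diagonal entries of $A$ are nonpositive. As $P\succeq0$,
\[
\tfrac12\|\one_S\|_A^2\le\one_S^TM\one_S=\one_S^TM\one-\one_{W_-}^TM\one_{W_+}\le2\tau\bigl(\|\one_S\|_A\|\one\|_A+\vol(W)\bigr).
\]
One of the two terms on the right is at least $\frac14\|\one_S\|_A^2$, which proves~\eqref{cut}.
\end{proof}

When the row sums of $A$ are nonnegative, $\|\one_S\|_A^2$ is at least the weight $w(S,S^c)$ of the cut.

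\begin{example}\label{ex:small}
For $\kappa\ge2$ and $\eta=1/(\kappa-1)$, the matrix
\[
A=\begin{bmatrix}1+\eta&-1\\-1&1+\eta\end{bmatrix}
\]
has $\kappa(A)=\kappa$, and Lemma~\ref{lem:cut} gives $\tau_0(A)\ge\frac18\sqrt{\kappa/2}$. So Remark~\ref{rem:m0} is sharp, and Theorem~\ref{thm:free} has no analogue for $m=0$.

Next let $A=(n+1/n)I-\one\one^T$, with $n\ge2$, and take $k=\lfloor n/2\rfloor$. Then $\|\one\|_A=1$, $\|\one_S\|_A^2\ge2n^2/9$ and $\vol(W)\le2mn$. Hence $\tau_m(A)\ge n/(72m)$ for $m\ge1$. So Theorem~\ref{thm:free} is sharp up to the logarithmic factor, even if any fixed band is allowed.
\end{example}

The remaining hard matrices are supported on trees. Call a vertex of a rooted tree \emph{$s$-heavy} if its subtree, the vertex included, has more than $s$ vertices.

\begin{lemma}\label{lem:tree}
Let $\TT$ be a rooted tree with $n\ge6$ vertices and depth at most $R$, and let $\kappa\ge2$. There is an $M$-matrix $A\in\HH$ with graph $\TT$ and $\kappa(A)=\kappa$ such that, for every $m\ge1$,
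\begin{equation}\label{tree1}
\tau_m(A)\ge c\min\Bigl\{\sqrt{\kappa/R},\ \frac n{mR}\Bigr\}.
\end{equation}
If fewer than $n/(12m)$ vertices are $s$-heavy, then also
\begin{equation}\label{tree2}
\tau_m(A)\ge c\min\Bigl\{\sqrt{\kappa/R},\ \frac n{ms}\Bigr\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $n_v$ be the number of vertices in the subtree of $v$. Give the edge from $v$ to its parent the weight $n_v$ and the sign $1$, and let $L$ be the resulting Laplacian. Put $A=L+\eta\diag(L)$, with $\eta=1/(\kappa-1)\le2/\kappa\le1$. Then $\kappa(A)=\kappa$. The edge weights add up to the sum of the depths of the vertices, so $\operatorname{tr}L\le2nR$. It follows that
\[
\|\one\|_A^2\le4nR/\kappa,\qquad\operatorname{tr}A\le4nR,\qquad a_{vv}\le4n_v .
\]

Take any ordering and any $k$ with $n/3\le k\le2n/3$. One of $S$ and $S^c$ does not contain the root. Each of its vertices lies below some edge of the cut, and the weight of an edge counts the vertices below it. Thus $\|\one_S\|_A^2\ge w(S,S^c)\ge n/3$, and Lemma~\ref{lem:cut} gives
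\[
\tau(M)\ge\frac18\min\Bigl\{\sqrt{\frac\kappa{12R}},\ \frac n{3\vol(W)}\Bigr\}.
\]
Taking values of $k$ that are $2m$ apart, we obtain at least $(n/3-1)/(2m)\ge n/(12m)$ disjoint windows. One of them has $\vol(W)\le48mR$, which proves~\eqref{tree1}. Under the additional hypothesis, one of them contains no $s$-heavy vertex. For that window $\vol(W)\le8ms$, which proves~\eqref{tree2}.
\end{proof}

For a family $\GG$, let $\tau_m(\GG,\kappa)$ be the supremum of $\tau_m(A)$ over all $A\in\HH$ that are supported on $\GG$ and satisfy $\kappa(A)\le\kappa$. We can now determine the optimal exponent on grids.

\begin{theorem}\label{thm:sharp}
Let $d\ge2$ and $m\ge1$ be integers. There are constants $c,C>0$, depending only on $d$ and $m$, such that for all $\kappa\ge2$,
\[
c\,\kappa^{d/(2d+1)}\le\tau_m(\mathbb{Z}^d,\kappa)\le C\kappa^{d/(2d+1)}\log^3(2\kappa),
\qquad
c\sqrt\kappa\le\tau_0(\mathbb{Z}^d,\kappa)\le C\sqrt\kappa .
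\]
The lower bounds are attained by $M$-matrices.
\end{theorem}

\begin{proof}
The bounds for $m=0$ are Remark~\ref{rem:m0} and Example~\ref{ex:small}. The upper bound for $m\ge1$ follows from Theorem~\ref{thm:upper}, since $\tau_m\le\tau_1$.

For the lower bound, put $s=48m$, and let $\ell$ be the least multiple of $s$ with $\ell\ge\kappa^{1/(2d+1)}$. We define a spanning tree of the box $\{0,\dots,\ell-1\}^d$, rooted at $0$. Write $v=(v_1,v')$, and let $v\ne0$. If $s\nmid v_1$ or $v'=0$, the parent of $v$ is obtained by decreasing $v_1$ by one. Otherwise it is obtained by decreasing the last nonzero coordinate of $v'$ by one.

This tree has $n=\ell^d$ vertices and depth at most $d\ell$. If $s\nmid v_1$ and $v'\ne0$, the subtree of $v$ is a segment of fewer than $s$ vertices in the first coordinate direction. So the number of $s$-heavy vertices is at most $n/s+\ell$. As $d\ge2$ and $\ell\ge s$, this is at most $2n/s<n/(12m)$. By~\eqref{tree2},
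\[
\tau_m(\mathbb{Z}^d,\kappa)\ge c\min\bigl\{\sqrt{\kappa/\ell},\ \ell^d\bigr\}\ge c\,\kappa^{d/(2d+1)}.\qedhere
\]
\end{proof}

The last theorem shows that the geometric hypotheses of Theorem~\ref{thm:upper} are also necessary. Part (ii) has a counterpart for direct methods, where small fill is tied to small separators~\cite{LRT79}.

\begin{theorem}\label{thm:char}
Let $\GG$ be a family of graphs. Say that a class of matrices \emph{beats the square root} if there are $m\ge0$, $\delta>0$ and $C_2$ such that $\tau_m(A)\le C_2\kappa(A)^{1/2-\delta}$ throughout the class.
\begin{itemize}
\item[(i)] The matrices in $\HH$ supported on $\GG$ beat the square root if and only if $\GG$ has polynomial growth.
\item[(ii)] Let $\GG$ have bounded degree. The SDD matrices in $\HH$ that are supported on $\GG$ and have off-diagonal entries $0,\pm1$ beat the square root if and only if $\GG$ has $d$-separators for some $d$.
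\end{itemize}
In both cases $m=1$ suffices.
\end{theorem}

\begin{proof}
Sufficiency, with $m=1$, is Theorem~\ref{thm:upper}. For necessity we may assume $m\ge1$ and $\delta\le1/2$. Constants below may depend on $m$, $\delta$, $C_2$ and, in (ii), the maximal degree $\Delta$.

(i) Consider a ball of radius $R\ge1$ with $n\ge6$ vertices in a member of $\GG$. Apply Lemma~\ref{lem:tree} to a breadth-first spanning tree of the ball, with $\kappa=C_3R^{1/(2\delta)}$. For $C_3\geq2$ large enough, the term $c\sqrt{\kappa/R}$ in~\eqref{tree1} exceeds $C_2\kappa^{1/2-\delta}$. Hence the other term satisfies $cn/(mR)\le C_2\kappa^{1/2-\delta}$. This gives $n\le CR^{1+1/(4\delta)}$.

(ii) Let $L$ be the ordinary Laplacian of a subgraph with $n\ge2$ vertices, and put $A=L+I/n$. Then $\kappa(A)\le(\Delta+1)n$ and $\|\one\|_A=1$, and every window has $\vol(W)\le2m(\Delta+1)$. Apply Lemma~\ref{lem:cut} to an optimal $m$-splitting, with $k=\lfloor n/2\rfloor$. The number $\chi$ of edges between $S$ and $S^c$ satisfies $\min\{\sqrt\chi,\chi\}\le Cn^{1/2-\delta}$. So $\chi\le Cn^{1-2\delta}$, and $\GG$ has $d$-separators with $d=1/(2\delta)$.
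\end{proof}

\section{Illustration}

Consider the Dirichlet problem
\begin{equation}\label{pde}
-\nabla\cdot(\alpha\nabla u)+gu=f,\qquad\alpha>0,\quad g\ge0,
\end{equation}
on a bounded domain in $\mathbb{R}^d$, $d\ge2$. For $\alpha=1$ and the unit square, this is the type of test problem used in~\cite{SahC18}. On a uniform grid of width $h$, the $(2d+1)$-point scheme is
\[
\sum_{v'\sim v}\alpha_{vv'}(u_v-u_{v'})+h^2g_vu_v=h^2f_v .
\]
Its matrix belongs to $\HH$ and is supported on $\mathbb{Z}^d$, for arbitrary positive edge coefficients $\alpha_{vv'}$. No smoothness, isotropy or bound on the contrast is needed.

The matrices in the proof of Theorem~\ref{thm:sharp} are limits of matrices of this form, obtained by letting the coefficients off the tree tend to zero. Both $\kappa(A)$ and the right side of~\eqref{cut} depend continuously on $A$, and there are finitely many orderings. So the lower bounds persist for strictly positive coefficients. The same applies to the $2\times2$ matrix of Example~\ref{ex:small}. Table~\ref{table} lists the resulting orders.

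\begin{table}[htbp]
\centering
\caption{Worst-case halving time of the best $m$-splitting for the discretization of~\eqref{pde}, over all domains, grids and coefficients with $\kappa(A)\le\kappa$, up to logarithmic factors.}\label{table}
\medskip
\begin{tabular}{||l|c|c|c||}
\hline
Scheme & $m=0$ & $m=1$ & any fixed $m\ge2$\\ \hline
five-point ($d=2$) & $\kappa^{1/2}$ & $\kappa^{2/5}$ & $\kappa^{2/5}$\\ \hline
seven-point ($d=3$) & $\kappa^{1/2}$ & $\kappa^{3/7}$ & $\kappa^{3/7}$\\ \hline
\end{tabular}
\end{table}

By Remark~\ref{rem:cost}, a sweep of the method~\eqref{GSOR} costs $O(n\log(2\kappa))$ operations on these problems. So the gain in the exponent is also a gain in the work done by the iteration. These statements are asymptotic: the constants in Lemma~\ref{lem:inner} are large, and no claim is made for moderate $\kappa$.

\section{Conclusion}

We have determined how much a fixed band can speed up a stationary, energy-nonincreasing splitting of a symmetric $H$-matrix with positive diagonal, in the worst case. With one superdiagonal, an exponent below $1/2$ is available for all entries exactly on the graph families of polynomial growth. On $\mathbb{Z}^d$, $d\ge2$, the optimal exponent is $d/(2d+1)$ for every fixed $m\ge1$. On arbitrary graphs, one superdiagonal gives a nearly optimal bound that depends only on the order of the matrix.

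The lower bounds concern the halving time in the energy norm. They do not cover nonstationary methods, or splittings that may increase the energy, and particular matrices can be easier than the worst case. It remains open whether the logarithmic factors can be removed, and what the optimal exponent is when $m$ grows with $\kappa$.

\end{document}
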